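# NORMAL LAWS THAT CANNOT BE ESTIMATED UNIFORMLY: A SHARP LOWER BOUND FOR SOME SMOOTH RIEMANNIAN METRICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometric measurements are often much more accurate in some directions than in others. In a vector space this costs nothing: the number of measurements needed to estimate a Gaussian in total variation does not depend on its covariance. We show that this property can fail for Pennec's Normal law on a Riemannian manifold.

Let $\tau$ be the smallest width allowed for the law. For every $N(\tau)=o(\log(1/\tau))$, each symmetric space of dimension at least 3 has an arbitrarily small $C^\infty$ perturbation on which every estimator using $N(\tau)$ measurements has worst-case error tending to 1. This is sharp: on each compact smooth manifold, some $N(\tau)=o(\log(1/\tau))$ suffices. On a compact analytic manifold, the number needed is bounded independently of $\tau$. Finally, when the largest width $\sigma$ and the sample size satisfy $N\to\infty$ and $N\sigma^6\to0$, the $\chi^2$ law holds for the empirical Mahalanobis distance, whatever $\tau$, exactly on surfaces and in constant curvature.

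## 1. INTRODUCTION

To decide whether a new measurement is compatible with earlier ones, one usually estimates a mean and a covariance, and compares the Mahalanobis distance with a $\chi^2$ threshold. In a vector space the procedure is affine invariant, so a thin Gaussian is no harder to handle than a round one. In particular, $O(n^2/\epsilon^2)$ measurements determine any Gaussian of $\mathbb R^n$ up to $\epsilon$ in total variation (see [1]).

Pennec [13, 14] extended the covariance, the Normal law and the $\chi^2$ test to Riemannian manifolds, and showed that they are close to their vector counterparts for small variances. Their estimation is understood in several situations. The empirical mean of a fixed distribution is treated in [2], and curvature corrections to its moments in [15]. For isotropic laws on symmetric spaces, see [16] and the optimal rates of [4]. Laws wrapped from a known base point reduce to the vector case [5], and [17] studies maximum likelihood with an unknown base point on positive definite matrices. Cho and Jang [6] give an obstruction to uniform consistency for wrapped Gaussians, with the error measured in a completion of the parameter space. We know of no earlier lower bound for estimating a Normal law itself that grows with the anisotropy.

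We ask here whether the agreement with the vector case extends to estimation, uniformly in the covariance. Section 2 shows that it need not, for any estimator, even with arbitrarily small variances and a metric arbitrarily close to that of a flat torus or of the 3D rotations. Section 3 gives the matching upper bound on compact manifolds, and shows that compact examples cannot be analytic. Section 4 examines the usual procedure, based on the empirical mean and covariance.

### 1.1. Exponential chart and Riemannian measure

Throughout, $\mathcal M$ is a connected smooth Riemannian manifold of dimension $n\ge2$ with *bounded geometry*: its injectivity radius is positive, and the curvature tensor and each of its covariant derivatives are bounded. This includes compact manifolds and homogeneous manifolds. We refer to [3] for the standard geometric facts.

Let $\mathcal D(x)\subset T_x\mathcal M$ be the open domain bounded by the tangential cut locus, and $\overrightarrow{xy}\in\mathcal D(x)$ the exponential chart. Let $\theta_x$ be the density of the Riemannian measure in this chart, extended by zero outside $\mathcal D(x)$. The expansion $\theta_x(v)=1-\mathrm{Ric}(v,v)/6+O(|v|^3)$ and Bishop's bound $\theta_x(v)\le e^{C|v|}$ give

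$$|\theta_x(v)-1|\le C|v|^2e^{C|v|},\qquad |\theta_x(v)-\theta_x(-v)|\le C|v|^3e^{C|v|}. \tag{1}$$

Constants may depend on the manifold. We write $G$ for a standard Gaussian vector and $\mathrm{TV}\in[0,1]$ for the total variation distance.

### 1.2. Normal laws and their estimation

**Definition 1 (Normal law [13])** The Normal law $P_{x,S}$ with centre $x$ and positive definite concentration matrix $\Gamma=S^{-2}$ has density

$$y\mapsto \kappa\,\exp\left(-\tfrac12\,\overrightarrow{xy}^{\,T}\,\Gamma\,\overrightarrow{xy}\right),$$

where $\kappa$ is the normalization constant. Its *widths* are the eigenvalues of $S=\Gamma^{-1/2}$.

If $y$ has this law, then $W=S^{-1}\overrightarrow{xy}$ has density proportional to $\theta_x(Sw)e^{-|w|^2/2}$. Integrating (1) gives the following form of Pennec's approximation, in which the smallest width plays no role.

**Lemma 1 (Small variances)** Let $\sigma=\|S\|\le1$. Then $\kappa=(1+O(\sigma^2))(2\pi)^{-n/2}/\det S$ and $\mathbf E[W]=O(\sigma^3)$. The law of $W$ differs from that of $G$ by $O(\sigma^2)$, in total variation and in each moment. Hence $P_{x,S}$ is within $O(\sigma^2)$ of the law of $\exp_x(SG)$ in total variation.

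**Definition 2 (Risk)** Let $\mathcal N(\tau,\sigma)$ be the set of Normal laws whose widths lie between $\tau$ and $\sigma$. We set

$$\mathcal R_N(\tau,\sigma)=\inf_{\hat P}\ \sup_{P\in\mathcal N(\tau,\sigma)}\mathbf E\big[\mathrm{TV}(\hat P,P)\big].$$

Here $\hat P$ is any probability measure, Normal or not, computed from $N$ independent measurements $y_1,\dots,y_N$ of law $P$. A further independent measurement is denoted by $y_0$.

## 2. A LOWER BOUND FOR ALL ESTIMATORS

We start from a metric $g_0$ with a totally geodesic submanifold $H$ of dimension $m$, where $2\le m<n$. A small piece of $H$ is enough. Thin Normal laws spread along $H$ from nearby centres are almost equal. We shall place a tiny lens around each of many such centres. Each lens bends the geodesics leaving its centre, so that the law lies along a corrugated cone instead of $H$. Different lenses give almost disjoint laws, but one measurement carries little information about which lens was used.

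### 2.1. Choosing the scales

Fix positive integers $N(\tau)=o(\log(1/\tau))$. The construction has one stage for each large integer $j\ge j_0$. Put

$$\tau_j=\exp(-2^j),\qquad N_j=\max\{N(\tau):\tau_{j+1}<\tau\le\tau_j\}=o(2^j).$$

Within a stage we write $\tau,N$ for $\tau_j,N_j$, and define

$$\sigma=4^{-j},\quad A=\frac{2^j}{N},\quad L=\left\lceil e^{2^j/\sqrt A}\right\rceil,\quad h=\frac{\sigma}{L^3},\quad \rho=\sigma h,\quad \varepsilon=\frac{A\tau}{\sigma}.$$

There will be $L$ lenses, with spacing $h$, radius $\rho$ and deflection angle at most $\varepsilon$. We have $A\to\infty$, $A\le2^j$ and $2^{j/2}\le\log L=o(2^j)$. Therefore, for all fixed $k$ and $C$,

$$N\sigma\to0,\qquad \frac AL\to0,\qquad \varepsilon\Big(\frac L\rho\Big)^k\to0,\qquad \frac{(CA^n)^N}{L}\to0. \tag{2}$$

Indeed, the logarithm of the third quantity is $-2^j+o(2^j)$, and that of the fourth is at most $N(\log(CA^n)-\sqrt A)$.

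On a unit speed geodesic of $H$, let $c_j$ be the point with parameter $4\cdot2^{-j}$. The balls $B(c_j,2^{-j})$ are disjoint, and stage $j$ takes place in the $j$-th one.

Write $c=c_j$, and let $\exp^0$ be the exponential map of $g_0$. Choose orthonormal coordinates $(u,z)\in\mathbb R^m\times\mathbb R^{n-m}$ on $T_c\mathcal M$ with $T_cH=\{z=0\}$. The centres of the lenses are

$$x_\ell=\exp^0_c(\ell h\,e_1),\qquad 1\le\ell\le L.$$

We identify $T_{x_\ell}\mathcal M$ with $T_c\mathcal M$ by parallel transport. On a ball of fixed radius, the change of chart $\Lambda_\ell=(\exp^0_c)^{-1}\circ\exp^0_{x_\ell}$ depends smoothly on $\ell h$, and is the identity when this parameter is zero. It preserves $\{z=0\}$, because $H$ is totally geodesic. Since $\ell h\le\sigma/L^2$,

$$\Lambda_\ell(u,z)=\big(u+O(\sigma/L^2),\ z+O(|z|/L^2)\big),\qquad D\Lambda_\ell=I+o(1). \tag{3}$$

### 2.2. A lens with explicit geodesics

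Work in the chart $\exp^0_{x_\ell}$. Write $v=(u,z)$, $r=|v|$ and $\omega=u/|u|$, and let $f$ be the unit vector of the coordinate $z_1$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $[0,1/2]$ and to 0 on $[3/4,1]$. The vector field

$$V(v)=\cos(\ell\omega_1)\,\chi(|z|/r)\,\big(|u|f-z_1\omega\big)$$

is smooth away from the origin, homogeneous of degree one, and tangent to the spheres. Its flow $\psi_s$ commutes with dilations and preserves $r$ and $\omega$. The factor $\cos(\ell\omega_1)$ is constant along the flow, so the divergence of $V$ is bounded independently of $\ell$. Thus

$$|\psi_\varepsilon(v)-v|\le\varepsilon|v|,\qquad \det D\psi_\varepsilon=1+O(\varepsilon). \tag{4}$$

Fix a smooth function $\beta$ equal to 0 on $[0,1/3]$ and to 1 on $[2/3,\infty)$. Put $Y=\varepsilon\rho^{-1}\beta'(r/\rho)V$, and define

$$g(X,X)=g_0\big(X-dr(X)Y,\ X-dr(X)Y\big).$$

Since $dr(Y)=0$, this is a Riemannian metric. It equals $g_0$ outside the shell $\rho/3\le r\le2\rho/3$. We call the ball $r\le\rho$ the *lens*.

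By the Gauss lemma for $g_0$,

$$g(\partial_r+Y,X)=g_0\big(\partial_r,\ X-dr(X)Y\big)=dr(X).$$

So $\partial_r+Y$ is the $g$-gradient of $r$, and it has unit length. Its integral curves $r\mapsto r\,\psi_{\varepsilon\beta(r/\rho)}(e)$, with $|e|=1$, are therefore geodesics of $g$. This gives the exact formula

$$\exp_{x_\ell}(v)=\exp^0_{x_\ell}\big(\psi_\varepsilon(v)\big)\qquad(\rho\le|v|\le2^{-j-1}). \tag{5}$$

Now insert all the lenses of all the stages. They are disjoint. In each one, the $C^k$ norm of $g-g_0$ is at most $C_k\varepsilon(L/\rho)^k$, which tends to zero by (2). The sum of the perturbations thus converges in every $C^k$ norm. The resulting metric $g$ is smooth and has bounded geometry. As $j_0\to\infty$, it tends to $g_0$ in $C^\infty$, and the support of $g-g_0$ shrinks to a point.

We fix this metric from now on. Formula (5) remains valid for each geodesic segment that meets no other lens.

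### 2.3. The Normal laws centred in the lenses

Let $S=\mathrm{diag}(\sigma I_m,\tau I_{n-m})$, and let $P_\ell=P_{x_\ell,S}$ be the Normal law for $g$. Let $Q_\ell$ be the law of $\exp^0_{x_\ell}(\psi_\varepsilon(SG))$, conditioned on $|SG|\le2^{-j-1}$. Write $G=(G',G'')\in\mathbb R^m\times\mathbb R^{n-m}$, so that $\omega=G'/|G'|$ is uniform on the sphere $S^{m-1}$. All the estimates below are uniform over the lenses of the stage.

**Approximation.** The event $|SG|>2^{-j-1}$ has probability at most $4n\sigma$, by Markov's inequality. The event $|SG|<\rho$ has probability at most $h$.

In the chart at $x_\ell$, the lens $k\ne\ell$ lies within distance $2\rho$ of $(k-\ell)he_1$. Along our geodesic, $u$ stays a positive multiple of $\omega$. At a point of another lens we would have $|u|\ge h/2$ and $|u_2|\le2\rho$, hence $|\omega_2|\le4\sigma$. This has probability $O(\sigma)$. Lemma 1 and (5) now give

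$$\mathrm{TV}(P_\ell,Q_\ell)=O(\sigma). \tag{6}$$

**A common envelope.** Read $Q_\ell$ in the chart at $c$, as the law of $y=(u,z)=\Lambda_\ell(\psi_\varepsilon(SG))$. By (3), (4) and $\varepsilon\sigma=A\tau$,

$$|u|\le\sigma(|G|+1),\qquad |z|\le4A\tau|G|.$$

With $S_*=\mathrm{diag}(\sigma I_m,A\tau I_{n-m})$, this gives $|S_*^{-1}y|^2\le18|G|^2+2$. The Jacobians of $\Lambda_\ell$ and $\psi_\varepsilon$ tend to 1, so the density of $y$ is at most

$$\frac{C}{\det S}\,e^{-|G|^2/2}\le\frac{C'A^{n-m}}{\det S_*}\,e^{-|S_*^{-1}y|^2/36}.$$

There is therefore a probability measure $Q_*$, independent of $\ell$, such that

$$Q_\ell\le CA^nQ_*. \tag{7}$$

**Separation.** With probability tending to 1, the flow line from $SG$ stays in the region $\chi=1$ up to time $\varepsilon$. There, $\psi_\varepsilon$ is the rotation of angle $\varepsilon\cos(\ell\omega_1)$ in the plane $(\omega,f)$. For large $j$ we have $\varepsilon\le L^{-2}$ and $A\le L$, so (3) and (4) yield

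$$u=\sigma\big(G'+O_P(L^{-2})\big),\qquad z_1=A\tau\,|G'|\cos(\ell\omega_1)+O_P(\tau).$$

Consequently, for every $k\le L$,

$$\frac{z_1}{\varepsilon|u|}-\cos\frac{ku_1}{|u|}=\cos(\ell\omega_1)-\cos(k\omega_1)+O_P(1/A).$$

Let $\mathcal C_k$ be the set where the left side has absolute value at most $A^{-1/2}$. Then $Q_\ell(\mathcal C_\ell)\to1$.

If $k\neq\ell$, the inequality $|\cos(\ell\omega_1)-\cos(k\omega_1)|\le2A^{-1/2}$ forces $|\sin(p\,\omega_1/2)|\le A^{-1/4}$ for $p=k+\ell$ or $p=|k-\ell|$. This confines $\omega_1$ to a subset of $[-1,1]$ of length $O(A^{-1/4})$, uniformly in $p\ge1$. Since $m\ge2$, the fixed law of $\omega_1$ is absolutely continuous. Hence $Q_\ell(\mathcal C_k)\to0$, and

$$b_j:=\max_{k\ne\ell}\big(1-\mathrm{TV}(Q_k,Q_\ell)\big)\to0. \tag{8}$$

### 2.4. No estimator finds the lens

We finish with a counting argument of Fano type. Call $1-\mathrm{TV}$ the *overlap* of two laws. It is the integral of the minimum of their densities.

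Fix $a>0$ and put $p=\lceil2/a\rceil$. Suppose that a probability measure $Q$ has overlap at least $a$ with $p$ of the $Q_\ell$. For these indices, let $f_\ell$ be the minimum of the densities of $Q$ and $Q_\ell$ with respect to a common dominating measure. Integrating

$$\sum_\ell f_\ell\le\max_\ell f_\ell+\sum_{k<\ell}\min(f_k,f_\ell)$$

gives $2\le1+p^2b_j$. By (8), this is false for large $j$.

So, whatever the sample, an estimate $\hat P$ has overlap at least $a$ with fewer than $p$ of the $Q_\ell$. Integrating this count against $Q_*^{\otimes N}$, and using (7) and (2), we get

$$\frac1L\sum_{\ell=1}^LQ_\ell^{\otimes N}\big(1-\mathrm{TV}(\hat P,Q_\ell)\ge a\big)\le\frac{p\,(CA^n)^N}{L}\to0.$$

By (6), replacing $Q_\ell$ with $P_\ell$ changes an expected overlap by $O(N\sigma)=o(1)$. As $a$ is arbitrary,

$$\sup_{\hat P}\ \frac1L\sum_{\ell=1}^L\mathbf E_{P_\ell}\big[1-\mathrm{TV}(\hat P,P_\ell)\big]\to0. \tag{9}$$

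This also restricts tests. Let $\hat U$ be an acceptance region computed from the sample. When $0<\mathrm{vol}\,\hat U\le K\det S$, take for $\hat P$ the uniform law on $\hat U$. The density of $P_\ell$ is at most $C/\det S$, so its overlap with $\hat P$ is at least $\min(1,1/(CK))\,P_\ell(\hat U)$. By (9), the probability that $y_0\in\hat U$ and $\mathrm{vol}\,\hat U\le K\det S$ tends to zero on average over $\ell$.

Finally, fix $\sigma_0>0$ and let $\tau$ be any number in $(\tau_{j+1},\tau_j]$. Then $N(\tau)\le N_j$, and for large $j$ the laws of stage $j$ belong to $\mathcal N(\tau,\sigma_0)$. We have proved our main result.

**Theorem 1 (Lower bound)** Let $(\mathcal M,g_0)$ have bounded geometry and contain a totally geodesic submanifold, however small, of dimension $m$ with $2\le m<n$. Let $N(\tau)=o(\log(1/\tau))$. There is a smooth metric $g$, arbitrarily close to $g_0$ in $C^\infty$ and equal to it outside an arbitrarily small ball, such that for every $\sigma_0>0$,

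$$\lim_{\tau\to0}\mathcal R_{N(\tau)}(\tau,\sigma_0)=1.$$

Moreover, for every $K<\infty$,

$$\lim_{\tau\to0}\ \sup_{\hat U}\ \inf_{P_{x,S}\in\mathcal N(\tau,\sigma_0)}\Pr\big(y_0\in\hat U\ \text{ and }\ \mathrm{vol}\,\hat U\le K\det S\big)=0,$$

where $\hat U$ ranges over the regions computed from $N(\tau)$ measurements.

Choosing $N(\tau)\to\infty$ gives $\mathcal R_N(0,\sigma_0)=1$ for every $N$ and every $\sigma_0$. The $\chi^2$ region with the true parameters has volume of order $\det S$. No test learned from the data can, uniformly, keep its level and come within a constant factor of this volume.

The hypothesis holds for every symmetric space with $n\ge3$, since such a space contains a totally geodesic surface. This covers 3D rotations, frames, spheres, flat tori and positive definite matrices. Every compact manifold with $n\ge3$ also carries an admissible $g_0$: take a metric that is flat on some ball.

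## 3. MATCHING UPPER BOUNDS

In this section $\mathcal M$ is compact and the variances need not be small. We use the minimum distance estimator of Yatracos [20], in the form given in [7]. Let $\mathcal F$ be a class of densities such that the sets $\{f>f'\}$, with $f,f'\in\mathcal F$, have Vapnik–Chervonenkis (VC) dimension at most $d$, where $d\ge1$. Then there is an estimator such that, for every law $P$ with a density,

$$\mathbf E\big[\mathrm{TV}(\hat P,P)\big]\le3\inf_{f\in\mathcal F}\mathrm{TV}(f,P)+C\sqrt{d/N}. \tag{10}$$

We fix a finite atlas with orthonormal frames, so that $\overrightarrow{xy}$ becomes a vector of $\mathbb R^n$.

### 3.1. Analytic metrics

Suppose that the manifold and its metric are real analytic, and take analytic charts and frames defined near closed cubes. The exponential map on $|v|\le\mathrm{diam}\,\mathcal M$ is then definable in the structure $\mathbb R_{\rm an}$ of restricted analytic functions. So is the relation "$v$ is the unique shortest vector with $\exp_xv=y$".

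Set the Normal density to zero on the null set where there is no such $v$. Elsewhere, comparing two Normal densities amounts to the inequality

$$\overrightarrow{xy}^{\,T}\Gamma\,\overrightarrow{xy}-\overrightarrow{x'y}^{\,T}\Gamma'\,\overrightarrow{x'y}<c$$

for some real number $c$. Thus the sets $\{f>f'\}$ belong to one definable family, with parameters $(x,\Gamma,x',\Gamma',c)$.

The structure $\mathbb R_{\rm an}$ is o-minimal [8], and a definable family in an o-minimal structure has finite VC dimension [10]. Hence (10) bounds the risk by $C/\sqrt N$. This use of o-minimality comes from learning theory [11].

### 3.2. Smooth metrics

For a smooth metric we replace the exponential chart by Taylor polynomials of high degree on small cells, an idea familiar from Yomdin's work [21]. We first remove a neighbourhood of the cut locus. For $0<\eta<1/2$, let

$$\Omega_\eta=\big\{(x,\exp_xv):v\in(1-\eta)\overline{\mathcal D(x)}\big\},$$

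and let $\Omega_\eta(x)$ be its slice at $x$. The cut time is continuous, so $\Omega_\eta$ is compact and lies in the interior of $\Omega_{\eta/2}$. The map $(x,y)\mapsto\overrightarrow{xy}$ is smooth near each of these sets.

Bishop's radial comparison gives $\theta_x((1-\eta)v)\ge e^{-C\eta}\theta_x(v)$ on $\mathcal D(x)$. The Gaussian factor also increases when $v$ is replaced by $(1-\eta)v$. A change of variables then shows that, for all $x$ and $S$,

$$P_{x,S}\big(\Omega_\eta(x)\big)\ge(1-\eta)^ne^{-C\eta}\ge1-C'\eta. \tag{11}$$

Fix $\eta$ and an integer $k\ge1$. Cover $\mathcal M$ by $J\le C\tau^{-3n/k}$ coordinate cubes of side $\tau^{3/k}$. For small $\tau$, every $x$ in the cube of centre $a$ satisfies

$$\Omega_\eta(x)\subset\Omega_{\eta/2}(a)\subset\Omega_{\eta/4}(x).$$

For $y\in\Omega_{\eta/2}(a)$, let $p_a(x,y)$ be the Taylor polynomial of degree $k-1$ of $x\mapsto\overrightarrow{xy}$ at $a$. Its error on the cube is at most $C_{\eta,k}\tau^3$. Let $\mathcal F$ consist of the probability densities

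$$f(y)=e^{c}\,\mathbf 1_{\Omega_{\eta/2}(a)}(y)\,\exp\left(-\tfrac12\,p_a(x,y)^T\,\Gamma\,p_a(x,y)\right),$$

with $x$ in the cube of $a$ and $0<\Gamma\le\tau^{-2}I$. Replacing $\overrightarrow{xy}$ by $p_a$ changes the exponent by at most $C_{\eta,k}\tau$. By (11), every law of $\mathcal N(\tau,\infty)$ is within $C\eta+C_{\eta,k}\tau$ of $\mathcal F$.

We bound the VC dimension by counting signs, as in [9]. Fix two cubes and a point $y$. Either the condition $f(y)>f'(y)$ does not depend on the parameters, or it states the positivity of a polynomial of degree at most $2k$ in $(x,\Gamma,c,x',\Gamma',c')$. The number $s$ of these variables depends only on $n$.

By Warren's theorem [19], $d\ge s$ such polynomials have at most $(Ckd)^s$ positivity patterns. If $d\ge s$ points are shattered, then $2^d\le J^2(Ckd)^s$. Therefore

$$d\le Ck^{-1}\log(1/\tau)+C_k,$$

with $C$ independent of $k$ and $\eta$. For $N=\lceil\lambda\log(1/\tau)\rceil$, inequality (10) gives

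$$\limsup_{\tau\to0}\mathcal R_N(\tau,\infty)\le C\eta+C/\sqrt{\lambda k}.$$

Letting $\eta\to0$ and $k\to\infty$ shows that this limit is zero. A diagonal choice then lets $\lambda$ tend to zero with $\tau$.

**Theorem 2 (Upper bounds)** Let $\mathcal M$ be compact and smooth. There is a function $N(\tau)=o(\log(1/\tau))$ such that $\mathcal R_{N(\tau)}(\tau,\infty)\to0$ as $\tau\to0$. If the manifold and its metric are real analytic, then $\mathcal R_N(0,\infty)\le C_{\mathcal M}/\sqrt N$ for every $N$.

Together, Theorems 1 and 2 give an exact criterion. On a compact manifold of dimension at least 3, there is a smooth metric with $\mathcal R_{N(\tau)}(\tau,\infty)\to1$ **if and only if** $N(\tau)=o(\log(1/\tau))$.

## 4. EMPIRICAL MAHALANOBIS DISTANCE AND $\chi^2$ LAW

In practice one takes an empirical Fréchet mean $\hat x$, that is, a minimizer of $\sum_i\mathrm{dist}(\cdot,y_i)^2$. One then forms

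$$\hat\Sigma=\frac1N\sum_{i=1}^N\overrightarrow{\hat xy_i}\ \overrightarrow{\hat xy_i}^{\,T},\qquad \hat\mu^2=\overrightarrow{\hat xy_0}^{\,T}\,\hat\Sigma^{-1}\,\overrightarrow{\hat xy_0},\qquad \hat P=P_{\hat x,\hat\Sigma^{1/2}}.$$

We consider a sequence of laws $P=P_{x,S}$, with largest width $\sigma$ and smallest width $\tau$, in the regime

$$N\to\infty,\qquad N\sigma^6\to0. \tag{12}$$

The relevant parameter will be $t=\sigma^3/(\tau\sqrt N)$.

### 4.1. Moving the chart to the empirical mean

For $\delta,v$ in a ball of small fixed radius $r_0$ in $T_x\mathcal M$, let $F(\delta,v)$ be the vector from $\exp_x\delta$ to $\exp_xv$, parallel transported back to $x$. We have $F(0,v)=v$ and $F(\delta,s\delta)=(s-1)\delta$. By [15, Theorem 3],

$$F(\delta,v)=v-\delta+\tfrac16R(v,\delta)(\delta-2v)+O\big((|\delta|+|v|)^4\big).$$

Put $B_\delta=\partial_vF(\delta,0)$, so that $B_\delta\delta=\delta$, and write

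$$F(\delta,v)=B_\delta\big(v-\delta+\Delta(\delta,v)\big).$$

Then $B_\delta\Delta$ is the second order Taylor remainder of $F$ in $v$. In particular, $\Delta$ and $\partial_v\Delta$ vanish at $v=0$. Since $\partial_v^2F(0,v)=0$, we obtain

$$|\partial_v^2\Delta|\le C|\delta|,\qquad \Delta=\tfrac13R(\delta,v)v+O\big(|\delta||v|^2(|\delta|+|v|)\big). \tag{13}$$

Write $\overrightarrow{xy_i}=v_i=SW_i$ and $\delta=\overrightarrow{x\hat x}$. A bar denotes an average over $1\le i\le N$. By Lemma 1 and (12), the empirical moments of the $W_i$ converge in probability to those of $G$, and $\sqrt N\,\bar W$ converges in law to a standard Gaussian. The sixth moment shows that all $|v_i|\le r_0$ with probability $1-O(N\sigma^6)$.

The triangle inequality and the minimality of $\hat x$ give $|\delta|^2\le4\,\overline{|v|^2}=O_P(\sigma^2)$. With probability tending to 1, the sample therefore avoids the cut locus of $\hat x$, and $\sum_iF(\delta,v_i)=0$. By (13), this reads $\delta=\bar v+O_P(\sigma^2)|\delta|$. Hence

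$$\delta=S\bar W+O_P(\sigma^3/\sqrt N),\qquad |\delta|=O_P(\sigma/\sqrt N). \tag{14}$$

Define $\Psi(w)=w+S^{-1}\Delta(\delta,Sw)$ for $|Sw|\le r_0$, and put $Z_i=\Psi(W_i)$. Then $\bar Z=S^{-1}\delta$ and $F(\delta,v_i)=B_\delta S(Z_i-\bar Z)$. If $\hat C$ is the empirical covariance of the $Z_i$, affine invariance gives

$$\hat\mu^2=(Z_0-\bar Z)^T\,\hat C^{-1}\,(Z_0-\bar Z). \tag{15}$$

Let $\Theta(z)=\exp_{\hat x}(B_\delta S(z-\bar Z))$, with parallel transport understood. By Lemma 1, up to $o_P(1)$ in total variation, $\hat P$ is the image under $\Theta$ of the Gaussian with mean $\bar Z$ and covariance $\hat C$. To the same accuracy, $P$ is the image under $\Theta$ of the law of $\Psi(G)$.

### 4.2. When the $\chi^2$ law survives

Suppose that, uniformly in $w$,

$$|\Psi(w)-w|+|D\Psi(w)-I|\le o_P(1)\,(1+|w|)^3. \tag{16}$$

Then $\bar Z\to0$, $\hat C\to I$ and $Z_0-W_0\to0$ in probability, so $\hat\mu^2$ converges in law to $\chi^2_n$. Moreover, $\Psi$ tends to the identity in $C^1$ on each ball. By the change of variables formula, the law of $\Psi(G)$ tends to that of $G$ in total variation. Thus $\mathrm{TV}(\hat P,P)\to0$ in probability. We verify (16) in three cases.

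**Small $t$.** By (13) and (14), the left side of (16) is $O_P(t)(1+|w|)^2$. So $t\to0$ suffices.

**Constant curvature.** The trigonometric or hyperbolic formulas for geodesics and parallel transport express $F$ as a combination of $v$ and $\delta$. The coefficients are analytic in $|\delta|^2$, $\langle\delta,v\rangle$ and $|v|^2$. It follows that $B_\delta^{\pm1}$ are combinations of $I$ and $\delta\delta^T$, and that $\Delta=av+b\delta$ with $a,b$ analytic in the same three variables. Both vanish at the origin, by (13). Since $\Psi(w)-w=aw+b\bar Z$, the left side of (16) is at most

$$O_P(\sigma^2)\,(1+|\bar Z|)\,(1+|w|)^3. \tag{17}$$

Averaging over the sample gives $|\bar Z|\le|\bar W|+O_P(\sigma^2)(1+|\bar Z|)$. So $\bar Z=O_P(1)$, and (16) follows.

**Surfaces.** The function $\Delta(\delta,\cdot)$ vanishes on the line $\mathbb R\delta$, and so does its derivative along that line. Split a vector $X$ along and across the line. The first bound of (13) gives

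$$|\partial_v\Delta\cdot X|\le C\big(|\delta\wedge v|\,|X|+|\delta\wedge X|\,|v|\big).$$

In dimension two, $|Sw\wedge Sw'|\le\sigma\tau|w||w'|$. Hence $|D\Psi(w)-I|\le C\sigma^2|\bar Z||w|$. As $\Psi(0)=0$, we obtain (17) again, and then (16).

### 4.3. When it does not

For a unit vector $\nu\in T_x\mathcal M$ and $\xi\in\nu^\perp$, consider the quadratic form on $\nu^\perp$

$$q_\xi(u)=\tfrac13\langle R(\xi,u)u,\nu\rangle.$$

Let $n\ge3$. If all these forms vanish, then every vector orthogonal to $u$ is an eigenvector of $R(\cdot,u)u$. The sectional curvature then depends only on the point, and it is constant by Schur's lemma.

Otherwise, fix $x$ and $\nu$ such that the linear map $\xi\mapsto q_\xi$ is not zero. Let $S$ equal $\sigma$ on $\nu^\perp$ and $\tau$ on $\nu$, and suppose that $t\to t_\infty\in(0,\infty]$. Then $\tau/\sigma\to0$. Write $w=(w',w_n)$ for the two components, and put $\xi_N=\sqrt N\,\bar W'$. Equations (13) and (14) give

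$$\Psi(w)'=w'+O_P(\sigma^2)|w|^2,$$
$$\Psi(w)_n=w_n+t\,q_{\xi_N}(w')+t\,o_P(1)(1+|w|)^3.$$

Divide the last coordinate by $1+t$, which leaves (15) unchanged. The pair $(\xi_N,W_0)$ converges in law to independent standard Gaussians $(\xi,G)$. Given $\xi$, the variable $q_\xi(G')$ is uncorrelated with $G$. It has mean $\mathrm{tr}\,q_\xi$ and variance $2|q_\xi|^2$, in the Hilbert–Schmidt norm. This variance is almost surely positive, so the limiting empirical covariance is invertible. Therefore $\hat\mu^2$ converges in law to

$$|G'|^2+\frac{\big(G_n+t_\infty\,(q_\xi(G')-\mathrm{tr}\,q_\xi)\big)^2}{1+2t_\infty^2|q_\xi|^2}, \tag{18}$$

understood as a limit when $t_\infty=\infty$.

Choose a compact set of pairs $(\xi,G'/|G'|)$, of positive probability, on which $|q_\xi(G')|\ge c|G'|^2$. On this set, (18) exceeds $c'|G'|^4$ when $|G'|$ is large and $|G_n|\le1$. So (18) exceeds $s$ with probability at least $ce^{-C\sqrt s}$ for large $s$, whereas the tail of $\chi^2_n$ is $e^{-s/2+o(s)}$.

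Suppose finally that $t_\infty=\infty$. In the rescaled coordinates, $\Psi(G)$ concentrates near the graph of $q_{\xi_N}$. The fitted Gaussian does not, since its mean, covariance and inverse covariance are bounded in probability. As $\sigma+t\tau\to0$, the map $\Theta$ is injective on any fixed ball of these coordinates with probability tending to 1. Hence $\mathrm{TV}(\hat P,P)\to1$ in probability.

**Theorem 3 (Empirical $\chi^2$ law)** Let $\mathcal M$ have bounded geometry, assume (12), and put $t=\sigma^3/(\tau\sqrt N)$.

1. If $t\to0$, or $n=2$, or the curvature is constant, then $\hat\mu^2\to\chi^2_n$ in law and $\mathrm{TV}(\hat P,P)\to0$ in probability.
2. If $n\ge3$ and the curvature is not constant, there are $x$ and $\nu$ with the following property. For widths $\sigma$ on $\nu^\perp$ and $\tau$ on $\nu$, with $t\to t_\infty\in(0,\infty]$, the statistic $\hat\mu^2$ converges in law to (18), which is not $\chi^2_n$. If $t_\infty=\infty$, then $\mathrm{TV}(\hat P,P)\to1$ in probability.

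In the second case, let $N\to\infty$ with $N=o(1/\tau)$, and choose $\sigma=\tau^{1/6}$. Then (12) holds and $t\to\infty$. The empirical procedure thus fails at sample sizes far larger than those of Theorem 2. Note also that (18) has expectation $n$. The limit law satisfies the identity $\mathbf E[\mu^2]=n$ that [13] proposes as a check on the covariance, although its tail is wrong.

### 4.4. Example: frames

Take $SO(3)\times\mathbb R^3$ with its product metric, and let $K>0$ be the curvature of the first factor. Let $a,u$ be orthonormal infinitesimal rotations and $b$ a unit translation. For $\nu=(a-b)/\sqrt2$ and $\xi=(a+b)/\sqrt2$, we find $q_\xi(u)=K/6$. The second case of Theorem 3 therefore occurs for frames, when the very accurate direction couples a rotation with a translation.

## 5. DISCUSSION

With known parameters, Pennec's small-variance approximation holds uniformly in the anisotropy. With estimated parameters it need not. In dimension at least 3 and in the regime (12), the empirical procedure is uniformly valid only in constant curvature. On compact analytic manifolds, another estimator restores uniform consistency. For smooth metrics there may be no such estimator, and the sample sizes that can be defeated on a compact manifold are exactly the $o(\log(1/\tau))$ ones.

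The restriction $n\ge3$ in Theorem 1 is necessary. On a surface, Theorem 3 applied to a subsample shows that $\mathcal R_N(0,\sigma)\to0$ as $N\to\infty$ and $\sigma\to0$.

The metrics of Theorem 1 are specially constructed and depend on the function $N(\tau)$. Specially constructed smooth families are also known to defeat VC bounds in learning theory [18]. A generic metric need not contain the totally geodesic submanifold from which we started (see [12]), and we do not know whether its Normal laws can be estimated uniformly. We also make no claim about the computational cost of the estimators of Section 3.

## 6. REFERENCES

[1] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. arXiv:1710.05209.

[2] R. Bhattacharya and V. Patrangenaru. Large sample theory of intrinsic and extrinsic sample means on manifolds, I and II. *Ann. Statist.* 31, 2003, and 33, 2005.

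[3] I. Chavel. *Riemannian Geometry: A Modern Introduction*. Cambridge University Press, 2nd edition, 2006.

[4] H. Chen. Riemannian radial distributions on Riemannian symmetric spaces: optimal rates of convergence for parameter estimation. arXiv:2405.07852.

[5] E. Chevallier, D. Li, Y. Lu and D. B. Dunson. Exponential-wrapped distributions on symmetric spaces. arXiv:2009.01983.

[6] G. Cho and H. C. Jang. Fisher completions and statistical regularization of wrapped Gaussian families. arXiv:2610.37526.

[7] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*, Chapters 3, 4 and 6. Springer, 2001.

[8] L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.* 15, 1986.

[9] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

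[10] M. C. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* 45, 1992.

[11] A. Macintyre and E. Sontag. Finiteness results for sigmoidal "neural" networks. In *Proc. STOC*, 1993.

[12] T. Murphy and F. Wilhelm. Random manifolds have no totally geodesic submanifolds. *Michigan Math. J.* 68, 2019.

[13] X. Pennec. Probabilities and statistics on Riemannian manifolds: basic tools for geometric measurements. In *Proc. Nonlinear Signal and Image Processing*, 1999.

[14] X. Pennec. Intrinsic statistics on Riemannian manifolds: basic tools for geometric measurements. *J. Math. Imaging Vision* 25, 2006.

[15] X. Pennec. Curvature effects on the empirical mean in Riemannian and affine manifolds: a non-asymptotic high concentration expansion in the small-sample regime. arXiv:1906.07418.

[16] S. Said, H. Hajri, L. Bombrun and B. C. Vemuri. Gaussian distributions on Riemannian symmetric spaces: statistical learning with structured covariance matrices. arXiv:1607.06929.

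[17] T. de Surrel, F. Lotte, S. Chevallier and F. Yger. Wrapped Gaussian on the manifold of symmetric positive definite matrices. arXiv:2502.01512.

[18] E. Sontag. Feedforward nets for interpolation and classification. *J. Comput. System Sci.* 45, 1992.

[19] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

[20] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 1985.

[21] Y. Yomdin. Volume growth and entropy. *Israel J. Math.* 57, 1987.
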